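# Sharp universal bounds for the tail-to-mass ratio of Bernoulli sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a sum of independent Bernoulli variables with arbitrary success probabilities in $(0,1)$, and let $k$ be an integer between $0$ and the mean $\mu$. We show that two numbers, the distance $\mu-k$ and the Stein kernel of $X$ at $k$, confine the ratio $\Pr(X\le k)/\Pr(X=k)$ to an explicit interval of length less than $1/3$. This constant comes from Ramanujan's equation and is optimal. The same two numbers define the elementary lower bound that Zhu, Li, and Hayashi found for the binomial distribution. We prove their conjecture on this bound and extend it to all Bernoulli sums: the relative error is monotone in each success probability, and for $k\le\mu$ the bound is tight within a factor of $180451625/143327232$. The factor drops to $\sqrt{\pi/2}$ when $\mu-k\ge 0.10716\ldots$, and it rises to $\mathrm e-1$ if $X$ is only assumed to be log-concave. All these constants are best possible. The results apply to Fisher's exact test.

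## 1. Introduction

The number of successes in independent trials is among the most frequently used statistics, and in many applications the trials are not identically distributed. We call $X=X_1+\dots+X_n$ a *Bernoulli sum* if the $X_i$ are independent Bernoulli variables with success probabilities $p_i=1-q_i\in(0,1)$. Up to an integer shift, this class also contains the hypergeometric distributions [20]. For an integer-valued $X$ and a point $k$ of its support, write

$$
b_k=\Pr(X=k),\qquad B_k=\Pr(X\le k),\qquad R_k=\frac{B_k}{b_k},\qquad \mu=\mathbb EX .
$$

We study the lower tail $k\le\mu$ through the ratio $R_k$. The upper tail is obtained by reflection.

For the binomial distribution, accurate two-sided bounds are due to McKay [17] and to Zubkov and Serov [23]; see Harremoës [10] for other classical families. For unequal success probabilities there are refined Chernoff bounds whose errors are small when the variance is large [8], Berry–Esseen bounds on the absolute error [16], and sharp constant bounds at the mean [1].

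Our starting point is the work of Zhu, Li, and Hayashi [22]. For the binomial distribution with $k\le pn$, they proved that $L\le R_k<2L$, where

$$
L=\frac{k+1-pn+\sqrt{(pn-k+1)^2+4qk}}{2}. \tag{1.1}
$$

This is a discrete counterpart of Birnbaum's bound for the Gaussian Mills ratio [3]. Put

$$
C_*=\frac{180451625}{143327232}=1.259018\ldots,\qquad c=\sqrt{\frac\pi2}=1.253314\ldots .
$$

Conjecture 1 of [22] states that $R_k/L$ is nondecreasing in $k$ and nonincreasing in $n$ and $p$. It also states that $R_k<C_*L$ for $k\le pn$ and $R_k<cL$ for $k\le pn-1$. The two inequalities were established there when $pn=k$ and $pn=k+1$, respectively.

The three parameters in (1.1) enter through only two combinations, and both make sense for any integer-valued variable with a finite mean. They are

$$
d=\mu-k,\qquad \tau=\tau_k=\frac1{b_k}\sum_{j\le k}(\mu-j)b_j . \tag{1.2}
$$

The second is the discrete Stein kernel [15], which has a closed form for many classical distributions [5]. For the binomial distribution $\tau=p(n-k)$, and (1.1) becomes

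$$
L(\tau,d)=\frac{1-d+\sqrt{(1-d)^2+4\tau}}2, \tag{1.3}
$$

the larger root of $L^2+(d-1)L=\tau$. How much do these two numbers say about the tail when the trials are not identical? We have not found this question in the literature. It has two parts.

- **(Q1)** How far can $R_k$ vary among Bernoulli sums with the same $\tau$ and the same $d\ge0$?
- **(Q2)** Is the conjectured accuracy of $L$, with its peculiar constant $C_*$, special to the binomial distribution?

We show that the variation in (Q1) is always less than $1/3$ and can come arbitrarily close to it. The answer to (Q2) is no: the whole conjecture is true, with the same constants, for every Bernoulli sum. We also find the least distance from the mean at which $C_*$ can be replaced by $c$, and the optimal constant for log-concave distributions.

Section 2 states the results, and Section 3 collects the properties of Bernoulli sums on which they rest. Sections 4 and 5 answer (Q1) and (Q2). Section 6 evaluates the kernel and derives the resulting tail bounds. Section 7 concludes, and an appendix contains one technical estimate.

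## 2. Summary of results

### 2.1. Evaluation of the ratio $B_k/b_k$

For $\tau>0$ and real $d$, put $\kappa=\tau-d$ and define

$$
\begin{aligned}
F_+(\tau,d)&=\tau\int_0^\infty \mathrm e^{-\tau u}(1+u)^{\kappa}\,du=\mathrm e^{\tau}\tau^{-\kappa}\,\Gamma(\kappa+1,\tau),\\
F_-(\tau,d)&=\tau\int_0^\infty \mathrm e^{-\tau u+\kappa(1-\mathrm e^{-u})}\,du=\sum_{j\ge0}\frac{\kappa^j}{(\tau+1)\cdots(\tau+j)} .
\end{aligned}\tag{2.1}
$$

Here $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. When $\kappa$ is a nonnegative integer, $F_+$ is the ratio of the lower tail to the mass at $\kappa$ for a Poisson variable of mean $\tau$. When $\tau$ is an integer and $\kappa>0$, $F_-$ is the ratio of the upper tail to the mass at $\tau$ for a Poisson variable of mean $\kappa$.

**Theorem 2.1.** *Let $X$ be a Bernoulli sum, let $0\le k\le\mu$, and define $\tau,d$ by (1.2). Then*

$$
F_-(\tau,d)\le \frac{B_k}{b_k}\le F_+(\tau,d)<F_-(\tau,d)+\frac13,
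\qquad
\frac{F_+(\tau,d)}{F_-(\tau,d)}\le1+\frac{0.78}{\sqrt\tau}. \tag{2.2}
$$

*The constant $1/3$ is optimal for any pair of bounds depending only on $\tau$ and $d$. Indeed, for every $\varepsilon>0$ there are two binomial tails with $d=0$ and the same $\tau$ whose ratios $B_k/b_k$ differ by more than $1/3-\varepsilon$.*

Thus the tail probability is located to within one third of its last term, for all $n$ and all $p_1,\dots,p_n$.

When $\mu=k$, the kernel of $X$ at $k$ equals that of $n-X$ at $n-k$. The theorem then gives $|\Pr(X<k)-\Pr(X>k)|<b_k/3$. For binomial $X$ this is the range found by Jogdeo and Samuels [13] in their generalization of Ramanujan's equation. Theorem 2.1 carries their constant to unequal trials and to every threshold in the tail.

### 2.2. Accuracy of the elementary bound

For $k$ in the support of $X$, let

$$
\rho_k=\frac{R_k}{L(\tau_k,\mu-k)} .
$$

**Theorem 2.2.** *For a Bernoulli sum and $0\le k\le n$, the quantity $\rho_k$ is nonincreasing in each $p_i$ and nondecreasing in $k$. It does not increase when an independent Bernoulli variable is added to $X$.*

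An integer-valued variable is *log-concave* if its support is an interval and $b_j^2\ge b_{j-1}b_{j+1}$ for all $j$. Define

$$
\delta_*=\frac{4-3c}{6-3c}=0.10716\ldots .
$$

**Theorem 2.3.** *Let $k$ belong to the support of $X$.*

*(a) If $X$ is a Bernoulli sum and $k\le\mu$, then $1\le\rho_k<C_*$.*

*(b) If $X$ is a Bernoulli sum and $k\le\mu-\delta_*$, then $1\le\rho_k<\sqrt{\pi/2}$.*

*(c) If $X$ is log-concave and $k\le\mu$, then $1\le\rho_k<\mathrm e-1$.*

*None of the constants $C_*$, $\delta_*$, $\sqrt{\pi/2}$, $\mathrm e-1$ can be decreased.*

With equal $p_i$, these two theorems prove Conjecture 1 of [22] and replace its offset $1$ by the optimal offset $\delta_*$. By [22, Section 6.1], the explicit lower bound $B^\downarrow_{n,k}(p)$ given there for the binomial tail is therefore tight within a factor of $1.26434$ for $1\le k\le pn$. Even the constant in (c) is smaller than the factor $2$ proved in [22] for the binomial case.

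Part (a) uses the case $pn=k$ from [22], whose proof includes finitely many numerical checks. Our other theorems do not depend on that result.

### 2.3. Evaluation of the tail probability $B_k$

For the hypergeometric distribution the kernel is again elementary.

**Corollary 2.4.** *Consider a $2\times2$ table $(n_{ij})$ with positive margins, total $M$, and $n_{11}n_{22}\le n_{12}n_{21}$. Let $b$ be its hypergeometric probability given the margins. Let $B$ be the one-sided $p$-value of Fisher's exact test, that is, the probability that the first entry is at most $n_{11}$. Put*

$$
\tau=\frac{n_{12}n_{21}}M,\qquad d=\frac{n_{12}n_{21}-n_{11}n_{22}}M .
$$

*Then $B/b$ satisfies (2.2), and $bL(\tau,d)\le B<C_*\,bL(\tau,d)$.*

For a general Bernoulli sum, the kernel can be replaced by a quantity that is available once the Chernoff bound has been optimized. For $1\le k\le\mu$, let $r\in(0,1]$ and $T$ be given by

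$$
\sum_{i=1}^n\frac{rp_i}{q_i+rp_i}=k,\qquad T=\sum_{i=1}^n\frac{p_iq_i}{q_i+rp_i}. \tag{2.3}
$$

Thus $T=d/(1-r)$ if $d>0$, and $T$ is the variance if $d=0$.

**Theorem 2.5.** *Let $X$ be a Bernoulli sum and $1\le k\le\mu$. Then $T-1\le\tau_k\le T$, and*

$$
\bigl[F_+(T,d)-1\bigr]b_k\le B_k\le F_+(T,d)\,b_k .
$$

## 3. Probabilities of Bernoulli sums

### 3.1. Connection with the partial mean

Let $X$ be log-concave. Put $a_j=b_{j-1}/b_j$ on the support and $a_j=0$ below it. Then $a_j$ is nondecreasing, and

$$
R_k=1+a_k+a_ka_{k-1}+a_ka_{k-1}a_{k-2}+\cdots . \tag{3.1}
$$

Define $S_k=\sum_{j\le k}B_j$ and

$$
N_k=\frac{S_k}{B_k}=k+1-\mathbb E[X\mid X\le k],\qquad D_k=\mu-\mathbb E[X\mid X\le k]\ge0 .
$$

These satisfy $D_k=d-1+N_k$ and $\tau_k=R_kD_k$. The inequalities in the next lemma were obtained for the binomial distribution in [22, Lemmas 3.5 and 4.1].

**Lemma 3.1.** *If $X$ is log-concave and $b_k>0$, then $N_k\le R_k$, $\rho_k\ge1$, and*

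$$
\frac{R_k}{N_k}=\rho_k+\rho_k(\rho_k-1)\frac{D_k}{N_k}. \tag{3.2}
$$

*Proof.* By (3.1), $R_j$ is nondecreasing. Hence $B_j\le R_kb_j$ for $j\le k$, and summation gives $N_k\le R_k$.

The equation $L(L+d-1)=\tau_k=\rho_kLD_k$ gives $L=N_k+(\rho_k-1)D_k$. Multiplying by $\rho_k/N_k$ yields (3.2). If $\rho_k<1$, the right side of (3.2) would be less than $1$, which is impossible. ∎

### 3.2. Convexity properties

Bernoulli sums are log-concave by Newton's inequalities. Johnson [14] observed further that every increment of $a_k$ is at least the first one. We need the stronger fact that the increments are nondecreasing.

**Lemma 3.2.** *For a Bernoulli sum, $a_k$ and $R_k$ are nondecreasing and convex on $0\le k\le n$.*

*Proof.* We treat $a_k$ by induction on $n$, the case $n=0$ being trivial. Add a Bernoulli variable with odds $t=p/q$, and denote the new ratios by $a'_j$. With $x_j=ta_j$ and $x'_j=ta'_j$, we have

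$$
x'_j=\frac{x_j}{1+x_j}\,(1+x_{j-1}),\qquad 0\le j\le n+1,
$$

where $x_{-1}=x_0=0$ and $x_{n+1}=\infty$.

Fix $1\le j\le n$ and let $s=x_j-x_{j-1}\ge0$. The function

$$
h(v)=\frac{v}{1+v}(1+v-s)=v-s+\frac s{1+v}
$$

is convex for $v\ge0$, and $x'_j=h(x_j)$. By the induction hypothesis, $x_{j+1}\ge x_j+s$ and $x_{j-2}\ge x_j-2s$. These give $x'_{j+1}\ge h(x_j+s)$ and $x'_{j-1}\ge h(x_j-s)$. Therefore $x'_{j+1}+x'_{j-1}\ge2x'_j$. Since $x'_0=0\le x'_1$, the new sequence is also nondecreasing.

The sequence $a_j$ remains convex when extended by zero to $j<0$. Products of nonnegative, nondecreasing, convex sequences have the same three properties, so (3.1) gives the claim for $R_k$. ∎

**Lemma 3.3.** *For a Bernoulli sum with $n\ge0$ terms and $1\le k\le n+1$,*

$$
\frac{b_k}{b_{k-1}}+\frac{S_k}{S_{k-1}}\le2\,\frac{B_k}{B_{k-1}}. \tag{3.3}
$$

*Proof.* For $k=n+1$ the inequality reads $1+1/S_n\le2$, which is clear. For $k\le n$ we have

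$$
\frac{b_k}{b_{k-1}}=\frac{R_{k-1}}{R_k-1},\qquad
\frac{B_k}{B_{k-1}}=\frac{R_k}{R_k-1},\qquad
\frac{S_k}{S_{k-1}}=1+\frac{R_k}{(R_k-1)N_{k-1}} .
$$

With $s_k=R_k-R_{k-1}$, inequality (3.3) is therefore equivalent to $N_{k-1}\ge R_k/(1+s_k)$. This is an equality for $k=1$. If it holds for some $k<n$, then $s_{k+1}\ge s_k$ (Lemma 3.2) gives

$$
N_k=1+N_{k-1}\frac{R_k-1}{R_k}\ge1+\frac{R_k-1}{1+s_{k+1}}=\frac{R_{k+1}}{1+s_{k+1}} .
$$

The lemma follows by induction. ∎

### 3.3. The Stein kernel

Write $\kappa_k=\tau_k-(\mu-k)$. For a Bernoulli sum, (1.2) gives $\kappa_0=0$ and $\tau_k>0$ for $k<n$. It also gives

$$
\kappa_k=a_k\tau_{k-1},\qquad R_k=1+\kappa_k\frac{R_{k-1}}{\tau_{k-1}},\qquad 1\le k\le n. \tag{3.4}
$$

Let $\pi_i(k)=\Pr(X_i=1\mid X=k)$.

**Lemma 3.4.** *For a Bernoulli sum, $\tau_k=\sum_ip_i[1-\pi_i(k)]$ for $0\le k\le n$, and*

$$
0\le\tau_{k-1}-\tau_k\le1,\qquad1\le k\le n. \tag{3.5}
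$$

*Proof.* Let $Y_i=X-X_i$. Conditioning on $X_i$ gives

$$
\mathbb E\bigl[(p_i-X_i)\mathbf 1_{X\le k}\bigr]=p_iq_i\Pr(Y_i=k)=p_i[1-\pi_i(k)]\,b_k .
$$

Summing over $i$ proves the formula.

We have $\pi_i(0)=0$ and $\pi_i(n)=1$. In between, the odds of $\pi_i(k)$ are $p_i\Pr(Y_i=k-1)/[q_i\Pr(Y_i=k)]$. Hence $\pi_i(k)$ is nondecreasing in $k$, by log-concavity of $Y_i$. Since $\sum_i\pi_i(k)=k$, the difference

$$
\tau_{k-1}-\tau_k=\sum_ip_i[\pi_i(k)-\pi_i(k-1)]
$$

is a weighted average of the $p_i$. ∎

For $1\le k\le\mu$ we have $\kappa_k\le\tau_k\le\tau_{k-1}$. So (3.4) recovers the classical fact [4] that

$$
b_{k-1}\le b_k\qquad\text{for }k\le\mu. \tag{3.6}
$$

## 4. Sharp bounds for the ratio $B_k/b_k$

### 4.1. Upper and lower bounds

The extreme slopes in (3.5) belong to the two tails of the Poisson distribution, and we compare $X$ with both. Comparison of Stein kernels was used to compare tails in a continuous setting by Eden and Viens [6]. Recurrences for discrete Mills ratios also appear in the study of Stein factors [7]. Two lemmas on $F_\pm$ are needed, and they are proved in Section 4.2.

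**Lemma 4.1.** *For fixed $d$, the functions $F_\pm(\tau,d)/\tau$ are decreasing in $\tau>0$. Moreover, with $\kappa=\tau-d$,*

$$
F_+(\tau,d)=1+\kappa\,\frac{F_+(\tau,d+1)}{\tau},\qquad
F_-(\tau,d)=1+\kappa\,\frac{F_-(\tau+1,d+1)}{\tau+1}. \tag{4.1}
$$

**Lemma 4.2.** *If $\tau>0$ and $0\le d\le\tau$, then $F_+-F_-<1/3$ and $F_+/F_-\le1+0.78/\sqrt\tau$.*

We also use Ramanujan's equation [18],

$$
\frac{\mathrm e^k}2=\sum_{j<k}\frac{k^j}{j!}+\theta_k\frac{k^k}{k!},
$$

for which $\theta_k\to1/3$ as $k\to\infty$ [19, 21]. The Poisson interpretation of (2.1) gives, for positive integers $k$,

$$
F_+(k,0)=\frac{\mathrm e^kk!}{2k^k}+1-\theta_k,\qquad F_-(k,0)=\frac{\mathrm e^kk!}{2k^k}+\theta_k . \tag{4.2}
$$

*Proof of Theorem 2.1.* We prove $F_-\le R_k\le F_+$ by induction on $k$. For $k=0$ we have $\kappa=0$, and all three quantities equal $1$.

Let $1\le k\le\mu$. By Lemma 3.4, $\tau\le\tau_{k-1}\le\tau+1$. The induction hypothesis and Lemma 4.1 give

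$$
\frac{F_-(\tau+1,d+1)}{\tau+1}\le\frac{F_-(\tau_{k-1},d+1)}{\tau_{k-1}}\le\frac{R_{k-1}}{\tau_{k-1}}\le\frac{F_+(\tau_{k-1},d+1)}{\tau_{k-1}}\le\frac{F_+(\tau,d+1)}{\tau}.
$$

Multiply by $\kappa\ge0$ and add $1$. By (3.4) and (4.1), the result is $F_-(\tau,d)\le R_k\le F_+(\tau,d)$. The remaining inequalities in (2.2) are Lemma 4.2.

For optimality, take $\mathrm{Bin}(n,k/n)$ at the point $k$ and $\mathrm{Bin}(n,1-k/n)$ at the point $n-k$. Both have $d=0$ and $\tau=k(n-k)/n$. As $n\to\infty$, their ratios tend to $F_+(k,0)$ and $F_-(k,0)$. By (4.2), these limits differ by $1-2\theta_k$, which tends to $1/3$. ∎

### 4.2. Proofs of Lemmas 4.1 and 4.2

Put $\psi_+(u)=\ln(1+u)$ and $\psi_-(u)=1-\mathrm e^{-u}$. Then

$$
\frac{F_\pm(\tau,d)}\tau=\int_0^\infty\exp\bigl\{-du-(\tau-d)[u-\psi_\pm(u)]\bigr\}\,du . \tag{4.3}
$$

*Proof of Lemma 4.1.* Monotonicity follows from (4.3), because $\psi_\pm(u)<u$ for $u>0$. Integration by parts in (2.1) gives

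$$
F_\pm=1+\kappa\int_0^\infty\psi_\pm'(u)\,\mathrm e^{-\tau u+\kappa\psi_\pm(u)}\,du,
$$

which is (4.1). ∎

*Proof of Lemma 4.2.*

**Step 1: An elementary inequality.** Let $u>0$, $z=\mathrm e^{-u}$, and $w=1-z$. We claim that

$$
t>\ln(1+u+t)-w\qquad\text{for all }t\ge\frac{u-w}3 . \tag{4.4}
$$

The difference of the two sides increases with $t$, so it suffices to take $t=(u-w)/3$. The difference is then

$$
f(u)=\frac{u+2w}3-\ln\frac{2+4u+z}3 .
$$

Differentiation gives

$$
f'(u)=\frac{4(1+2z)\,g(u)}{3(2+4u+z)},\qquad g(u)=u-\frac{(1-z)(5+z)}{2(1+2z)},\qquad g'(u)=\frac{(1-z)^3}{(1+2z)^2}>0 .
$$

Since $f(0)=g(0)=0$, the claim follows.

**Step 2: The additive bound.** We pass to inverse functions, as in the classical treatments of Ramanujan's equation [19, 21]. Let $s=\kappa/\tau\in[0,1]$. The maps $u\mapsto u-s\psi_\pm(u)$ are increasing bijections of $[0,\infty)$; denote their inverses by $u_\pm$. By Fubini's theorem,

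$$
F_\pm=\tau\int_0^\infty \mathrm e^{-\tau[u-s\psi_\pm(u)]}du=\tau^2\int_0^\infty \mathrm e^{-\tau y}u_\pm(y)\,dy. \tag{4.5}
$$

Fix $y>0$, and let $u=u_-(y)$ and $w=1-\mathrm e^{-u}$. Then $y=u-sw\ge u-w$, so (4.4) applies with $t=y/3$. Since $t>0$ and $0\le s\le1$, it gives $t>s[\ln(1+u+t)-w]$. Equivalently,

$$
(u+t)-s\ln(1+u+t)>u-sw=y .
$$

Hence $u_+(y)<u_-(y)+y/3$. Substituting this into (4.5) gives $F_+-F_-<1/3$.

**Step 3: The relative bound.** Let $x=d/\sqrt\tau$. We have

$$
\psi_+'(u)-\psi_-'(u)=\frac{\mathrm e^{-u}(\mathrm e^u-1-u)}{1+u}\in[0,u^2/2],
$$

so $0\le\psi_+-\psi_-\le u^3/6$. For $d>0$, equation (4.3) then gives $F_+-F_-\le\tau\kappa/d^4\le x^{-4}$.

Next, $u-\psi_-(u)\le u^2/2$. Hence (4.3) and Birnbaum's bound [3] give

$$
F_-\ge\sqrt\tau\int_0^\infty \mathrm e^{-xv-v^2/2}dv\ge\frac{2\sqrt\tau}{x+\sqrt{x^2+4}}\ge\frac{\sqrt\tau}{1+x}.
$$

Consequently,

$$
\sqrt\tau\,\Bigl(\frac{F_+}{F_-}-1\Bigr)\le(1+x)\min\Bigl\{\frac13,x^{-4}\Bigr\}\le\frac{1+3^{1/4}}3<0.78 .\qquad ∎
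$$

## 5. Proof and extension of the conjecture

### 5.1. Monotonicity

*Proof of Theorem 2.2.* Let $X=Y+\xi$, where $Y$ is a Bernoulli sum with $m\ge0$ terms and $\xi$ is an independent Bernoulli variable with success probability $p=1-q$. Since $\rho_0=1$, we fix $1\le k\le m+1$.

In this proof $b_j,B_j,S_j$ refer to $Y$. Quantities without a subscript refer to $X$ at the point $k$, so that

$$
b=qb_k+pb_{k-1},\qquad B=qB_k+pB_{k-1},\qquad S=qS_k+pS_{k-1}.
$$

For $\rho\ge1$, the right side of (3.2) is strictly increasing in $\rho$ and nondecreasing in $D/N$. To prove that $\rho$ is nonincreasing in $p$, it therefore suffices to show that $R/N$ is nonincreasing and $D/N$ is nondecreasing.

We have $R/N=B^2/(bS)$. Let $\alpha=b_k/b_{k-1}$, $\beta=B_k/B_{k-1}$, and $\gamma=S_k/S_{k-1}$. Then

$$
\frac{\partial}{\partial p}\ln\frac RN=2\chi(\beta)-\chi(\alpha)-\chi(\gamma),\qquad
\chi(t)=\frac{1-t}{p+qt}=\frac1{q(p+qt)}-\frac1q .
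$$

The function $\chi$ is convex and decreasing on $[0,\infty)$, and $\alpha+\gamma\le2\beta$ by Lemma 3.3. Hence this derivative is nonpositive.

Next,

$$
\frac{\partial N}{\partial p}=\frac{b_kS_k-B_k^2}{B^2}.
$$

The numerator is nonpositive by Lemma 3.1, and trivially so if $b_k=0$. It is also at least

$$
b_k(B_k+B_{k-1})-B_k^2=-B_{k-1}^2\ge-B^2 .
$$

So $-1\le\partial N/\partial p\le0$. It follows that $N$ is nonincreasing and that $D=\mathbb EY+p-k-1+N$ is nondecreasing. Thus $D/N$ is nondecreasing, which proves monotonicity in each success probability.

For $1\le k\le m$, the quantity $\rho$ tends to $\rho_k(Y)$ as $p\to0$ and to $\rho_{k-1}(Y)$ as $p\to1$. Therefore

$$
\rho_{k-1}(Y)\le\rho_k(Y+\xi)\le\rho_k(Y),
$$

which gives the other two assertions. ∎

### 5.2. The optimal constants for Bernoulli sums

The lower bounds in Theorem 2.3 are contained in Lemma 3.1. For the upper bound in (a) we use two known results.

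- Hoeffding [12, Corollary 2.1]: for any function $g$, the maximum of $\mathbb Eg(X)$ over $(p_1,\dots,p_n)\in[0,1]^n$ with a prescribed sum is attained at a point whose coordinates in $(0,1)$ are all equal.
- Zhu, Li, and Hayashi [22, Lemma 6.3]: if $X\sim\mathrm{Bin}(n,k/n)$ with $1\le k\le n-1$, then $\rho_k<C_*$.

Hoeffding's theorem does not apply to $\rho_k$ directly, because $\rho_k$ is not linear in the distribution. However, $b_kL$ is concave in the distribution when the mean is fixed, so we can replace it by a tangent functional.

*Proof of Theorem 2.3(a).* We may assume $k\ge1$. By Theorem 2.2, multiplying every $p_i$ by $k/\mu$ does not decrease $\rho_k$. So we may also assume $\mu=k$. Let $\ell=L(\tau_k,0)\ge1$ and define

$$
g(j)=\Bigl[\frac{2\ell-1}{C_*}-(k-j)\Bigr]\mathbf 1_{j\le k}-\ell^2\,\mathbf 1_{j=k}.
$$

Let $Z$ be any integer-valued variable with mean $k$ and $\Pr(Z=k)>0$. Denote its ratio and its elementary bound at $k$ by $R_Z$ and $L_Z$. Its kernel at $k$ is $L_Z^2-L_Z$, so

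$$
\frac{\mathbb Eg(Z)}{\Pr(Z=k)}=(2\ell-1)\Bigl(\frac{R_Z}{C_*}-L_Z\Bigr)-(\ell-L_Z)^2. \tag{5.1}
$$

By Hoeffding's theorem, $\mathbb Eg(X)\le\mathbb Eg(Z)$ for some $Z$ with mean $k$ that is either constant or an integer shift of a binomial variable. In the first case $R_Z=L_Z=1$. In the second case the binomial variable has an integer mean, so $R_Z<C_*L_Z$ by the quoted lemma. In both cases (5.1) is negative.

Hence $\mathbb Eg(X)<0$. Applying (5.1) to $X$, for which $L_X=\ell$, gives $R_k<C_*\ell$.

As observed in [22], the constant is approached by $\mathrm{Bin}(n,12/n)$ at $k=12$. Indeed, $L(12,0)=4$ and

$$
F_+(12,0)=\sum_{j=0}^{12}\frac{12!}{(12-j)!\,12^j}=4C_* .\qquad ∎
$$

For (b), the definition of $\delta_*$ is equivalent to $c(1-\delta_*)/2=2/3-\delta_*$. Therefore

$$
cL(\kappa+\delta_*,\delta_*)=\frac23-\delta_*+c\sqrt{\kappa+\eta^2},\qquad\eta=\frac{1+\delta_*}2. \tag{5.2}
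$$

The following lemma is proved in Appendix A.

**Lemma 5.1.** *If $\kappa\ge1$, then $F_+(\kappa+\delta_*,\delta_*)<cL(\kappa+\delta_*,\delta_*)$. For fixed $d\ge0$ and integers $k\to\infty$,*

$$
\liminf_{k\to\infty}\bigl[F_+(k+d,d)-cL(k+d,d)\bigr]\ge\Bigl(1-\frac c2\Bigr)(\delta_*-d). \tag{5.3}
$$

*Proof of Theorem 2.3(b).* As in (a), we may assume $k\ge1$ and rescale the $p_i$ so that $d=\delta_*$. If $\kappa\ge1$, the claim follows from Theorem 2.1 and Lemma 5.1.

Suppose $\kappa\le1$. By (3.4),

$$
R_k=1+\frac{\kappa}{D_{k-1}}\le1+\frac\kappa{1+\delta_*}.
$$

The right side is linear in $\kappa$, while (5.2) is concave. At $\kappa=0$ they equal $1$ and $c$. At $\kappa=1$ the first is below $1.91$ and the second is above $1.99$. Hence $R_k<cL$ on the whole interval.

For optimality, fix $d\ge0$ and take $\mathrm{Bin}(n,(k+d)/n)$ at the point $k$. As $n\to\infty$,

$$
\rho_k\to \frac{F_+(k+d,d)}{L(k+d,d)} .
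$$

If $d<\delta_*$, this limit exceeds $c$ for large $k$ by (5.3), so $\delta_*$ cannot be decreased. For every fixed $d\ge0$, its lower limit as $k\to\infty$ is at least $c$, since $L(k+d,d)\to\infty$. So $c$ cannot be decreased either. ∎

### 5.3. The optimal constant for log-concave distributions

Here the extremal laws are geometric, as in the discrete Grünbaum-type inequality of [2].

*Proof of Theorem 2.3(c).* Let $C=\mathrm e-1$ and $w_j=b_{k-j}/b_k$. Define $W$ and $\lambda\ge0$ by

$$
W=\sum_{j\ge0}jw_j=R_k(N_k-1)=\lambda(\lambda+1).
$$

It suffices to prove that

$$
R_k<C(\lambda+1). \tag{5.4}
$$

Indeed, (5.4) gives $(R_k/C)^2-R_k/C<W$. Since $D_k\ge N_k-1$ when $k\le\mu$, we obtain

$$
R_k<C+C^2(N_k-1)\le CN_k+C(C-1)D_k ,
$$

and then $\rho_k<C$ by (3.2).

If $\lambda=0$, then $R_k=1$ and (5.4) holds. Otherwise put $\omega=1+1/\lambda$. The assumption $\mu\ge k$ says that

$$
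\sum_{j\ge1}j\,\frac{b_{k+j}}{b_k}\ge W=\sum_{j\ge1}j\omega^{-j}.
$$

By log-concavity this forces $b_{k+1}/b_k\ge1/\omega$, and consequently $w_j\le\omega^j$ for all $j\ge0$. With $m=\lceil\lambda\rceil$,

$$
mR_k-W=\sum_{j\ge0}(m-j)w_j\le\sum_{j=0}^{m-1}(m-j)\omega^j=W(\omega^m-1)-m\lambda .
$$

The function $v\mapsto\omega^v/v$ is convex and takes the same value at $\lambda$ and $\lambda+1$. Therefore

$$
R_k\le W\frac{\omega^m}m-\lambda\le(\lambda+1)\omega^\lambda-\lambda .
$$

Let $t=1/(\lambda+1)\in(0,1)$. Then

$$
\lambda\ln\omega=1-\sum_{j\ge1}\frac{t^j}{j(j+1)}\le1-\frac t2,
$$

so $R_k/(\lambda+1)\le \mathrm e^{1-t/2}+t-1$. This convex function of $t$ equals $\mathrm e-1$ at $t=0$ and $\sqrt{\mathrm e}<\mathrm e-1$ at $t=1$. This proves (5.4).

For the geometric distribution on $\{0,1,\dots\}$ with mean $k$, we have $\tau_k=k(k+1)$ and $L=k+1$. Hence $\rho_k=(1+1/k)^k-k/(k+1)$, which tends to $\mathrm e-1$. ∎

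## 6. Bounds for the tail probabilities

### 6.1. The hypergeometric distribution

*Proof of Corollary 2.4.* Let $K$ and $m$ be the sums of the first row and the first column. The first entry has mean $\mu=Km/M$. With $t_j=(K-j)(m-j)/M$, its probabilities satisfy

$$
t_{j-1}b_{j-1}=\frac{j(M-K-m+j)}M\,b_j=(t_j-\mu+j)\,b_j .
$$

Summing over $j\le k$ gives $\tau_k=t_k$. For $k=n_{11}$ this yields the stated values of $\tau$ and $d$.

A nondegenerate hypergeometric variable is an integer shift of a Bernoulli sum [20]. Shifting $X$ and $k$ together leaves $R_k$, $\tau$, and $d$ unchanged. So Theorems 2.1 and 2.3(a) apply. ∎

### 6.2. General Bernoulli sums

We compare $\pi_i(k)$ with the tilted probabilities $\tilde p_i=1-\tilde q_i=rp_i/(q_i+rp_i)$. Their asymptotic agreement is familiar from Hájek's theory of rejective sampling [9]. Here we need inequalities that hold for every $n$.

*Proof of Theorem 2.5.*

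**Step 1: Bounds for the kernel.** Let $\tilde X$ be the Bernoulli sum with parameters $\tilde p_i$, which has mean $k$. Let $\tilde Y_i$ be this sum without its $i$th term. Tilting does not change the conditional probabilities $\pi_i(j)$, so

$$
\pi_i(j)-\tilde p_i=\tilde p_i\tilde q_i\,\frac{\Pr(\tilde Y_i=j-1)-\Pr(\tilde Y_i=j)}{\Pr(\tilde X=j)}. \tag{6.1}
$$

Also, $T=\sum_ip_i(1-\tilde p_i)$.

Since $\mathbb E\tilde Y_i\ge k-1$, equations (3.6) and (6.1) give $\pi_i(k-1)\le\tilde p_i$. Lemma 3.4 then yields $T\le\tau_{k-1}\le\tau_k+1$.

For the other direction, suppose that $\pi_i(k)>\tilde p_i$ and $\pi_l(k)<\tilde p_l$. Let $v_j$ be the probabilities of the tilted sum with terms $i$ and $l$ removed, and put

$$
h(t)=(1-t)(v_{k-1}-v_k)+t(v_{k-2}-v_{k-1}).
$$

By (6.1), $h(\tilde p_l)>0>h(\tilde p_i)$. If $p_i\le p_l$, then $\tilde p_i\le\tilde p_l$, so the affine function $h$ satisfies $h(0)<0<h(1)$. This means $v_{k-2}>v_{k-1}<v_k$, contrary to log-concavity. Thus $p_i>p_l$.

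The differences $\pi_i(k)-\tilde p_i$ sum to zero, and we have shown that the positive ones belong to larger $p_i$ than the negative ones. Hence

$$
T-\tau_k=\sum_ip_i[\pi_i(k)-\tilde p_i]\ge0 .
$$

**Step 2: Replacing the kernel by $T$.** We have

$$
F_+(\tau,d)=\int_0^\infty \mathrm e^{-v}(1+v/\tau)^{\tau-d}\,dv .
$$

This is nondecreasing in $\tau$ for $\tau\ge d\ge0$, because $1-d/\tau$ and $\tau\ln(1+v/\tau)$ are nonnegative and nondecreasing. With $\tau=\tau_k$, Theorem 2.1, Step 1, and (4.1) give

$$
R_k\le F_+(T,d)\le F_+(\tau+1,d)\le1+F_+(\tau+1,d+1).
$$

For $u\ge0$, the function $(1+u)^\kappa$ is bounded above by its Taylor polynomial of degree $\lceil\kappa\rceil$, since the next derivative is nonpositive. Using also $\kappa\le\tau$, we obtain

$$
F_+(\tau+1,d+1)\le\sum_{j=0}^{\lceil\kappa\rceil}\prod_{i=0}^{j-1}\frac{\kappa-i}{\tau+1}\le\sum_{j\ge0}\prod_{i=0}^{j-1}\frac{\kappa}{\tau+1+i}=F_-(\tau,d)\le R_k .
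$$

Thus $R_k\le F_+(T,d)\le R_k+1$, as claimed. ∎

## 7. Conclusion

In the lower tail of any Bernoulli sum, the distance from the mean and one value of the Stein kernel determine the tail-to-mass ratio to within Ramanujan's constant $1/3$. The two tails of the Poisson distribution show that this cannot be improved.

The elementary bound of Zhu, Li, and Hayashi is a function of the same two numbers. Its conjectured monotonicity and its constant $C_*$ hold throughout this class, with the Poisson distribution of mean $12$ as a limiting worst case. Under log-concavity alone the optimal constant is $\mathrm e-1$. It would be interesting to know which dependent sums, for instance in the framework of negative association [11], admit comparable bounds.

## Appendix A. Proof of Lemma 5.1

For $\kappa>0$, let

$$
J_m=\int_0^\infty u^m\mathrm e^{-\kappa u}(1+u)^\kappa\,du,
$$

so that $\kappa J_0=F_+(\kappa,0)$. Integrating the derivatives of $\mathrm e^{-\kappa u}(1+u)^{\kappa+1}$ and $u\,\mathrm e^{-\kappa u}(1+u)^{\kappa+1}$ gives

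$$
\kappa J_1=1+J_0,\qquad\kappa J_2=J_0+2J_1. \tag{A.1}
$$

For $d\ge0$, insert $1-du\le \mathrm e^{-du}\le1-du+d^2u^2/2$ into the integral defining $F_+(\kappa+d,d)$. Simplifying with (A.1) yields

$$
-d^2J_1\le F_+(\kappa+d,d)-F_+(\kappa,0)+d\le\frac{d^2J_0+d^3J_2}2. \tag{A.2}
$$

**Step 1: The upper bound.** Apply (4.1) to $F_-(\kappa,0)$ and substitute $t=\kappa \mathrm e^{-u}$ in the resulting integral. This gives

$$
F_-(\kappa,0)=1+\mathrm e^\kappa\kappa^{-\kappa}\int_0^\kappa t^\kappa \mathrm e^{-t}dt .
$$

Hence $F_+(\kappa,0)+F_-(\kappa,0)=1+\mathrm e^\kappa\kappa^{-\kappa}\Gamma(\kappa+1)$. For $\kappa\ge1$, Lemma 4.2 and Stirling's bound $\Gamma(\kappa+1)<\sqrt{2\pi\kappa}\,(\kappa/\mathrm e)^\kappa \mathrm e^{1/(12\kappa)}$ now give

$$
F_+(\kappa,0)<\frac23+c\sqrt\kappa\,\mathrm e^{1/(12\kappa)}\le\frac23+c\sqrt\kappa+\frac{c}{11\sqrt\kappa}<2.04\sqrt\kappa .
$$

By (A.1), it follows that $J_0<2.04/\sqrt\kappa$, $J_1<3.04/\kappa$, and $J_2<8.12/\kappa$. Since $\delta_*<0.108$ and $c/11<0.114$, equation (A.2) implies

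$$
F_+(\kappa+\delta_*,\delta_*)<\frac23-\delta_*+c\sqrt\kappa+\frac{0.114+0.012+0.006}{\sqrt\kappa}.
$$

On the other hand, $\eta>0.55$ and $\kappa\ge1$ give

$$
\sqrt{\kappa+\eta^2}-\sqrt\kappa\ge\frac{\sqrt{1+\eta^2}-1}{\sqrt\kappa}>\frac{0.14}{\sqrt\kappa}.
$$

Comparison with (5.2) proves the first assertion.

**Step 2: The lower limit.** Let $\kappa=k\to\infty$ through the integers. By (4.2), $F_+(k,0)=c\sqrt k+2/3+o(1)$. Hence $J_1\to0$ by (A.1), and (A.2) gives

$$
F_+(k+d,d)\ge c\sqrt k+\frac23-d+o(1).
$$

Also $L(k+d,d)=\sqrt k+(1-d)/2+o(1)$. Since $2/3-d-c(1-d)/2=(1-c/2)(\delta_*-d)$, inequality (5.3) follows. ∎
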